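# A sharp bandwidth threshold for the local maximisers of the penalised Lorenz regression

Claude

*Autonomous unpublished manuscript*

**Abstract:** The penalised Lorenz regression maximises a kernel-smoothed rank criterion under a SCAD penalty. Its oracle property is known for a fixed number of covariates and a bandwidth $h$ roughly between $n^{-1/5}$ and $n^{-1/6}$. We determine how small $h$ can be. We consider a smooth, non-degenerate single-index model with bounded variables and $p=n^{o(1)}$ covariates, of which $s\ge2$ are active. The bandwidth is $h=n^{-b+o(1)}$ with $b<2$, small enough for the smoothing bias to be negligible, and our conditions on the penalty follow from the usual ones when the model is fixed. All local maximisers near the true index have the oracle property if and only if $nh/(s\log n)\to\infty$. They all estimate the explained Gini coefficient as the true index would, to first order, if and only if $n^{3/2}h/(s\log n)\to\infty$. The set of these maximisers is a single point when $b<2/3$. When $1\le b<2$ and the penalty is large enough to remove the inactive covariates, it asymptotically fills an explicit ellipsoid.

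**MSC2020 subject classifications:** Primary 62G20, 62G08; secondary 60G70, 62P20.

**Keywords and phrases:** Bandwidth, degenerate U-statistics, Gini coefficient, local maximisers, Lorenz regression, SCAD penalty.

## 1. Introduction

The Lorenz regression of [10] measures how much of the inequality in an outcome $Y$ is carried by covariates $X\in\mathbb R^p$. It rests on the single-index model

$$E[Y|X=x]=H(x^\intercal\theta_0),\qquad\|\theta_0\|=1,\tag{1}$$

with $H$ strictly increasing. Its target is the explained Gini coefficient, that is, the Gini coefficient of $H(X^\intercal\theta_0)$. Given an i.i.d. sample and a candidate index $\theta$, the estimate is

$$\widehat{\mathrm{Gi}}(\theta):=\frac{2}{n^2\overline Y}\sum_{i,j}Y_i\,\mathbb 1\{X_i^\intercal\theta\ge X_j^\intercal\theta\}-\frac{n+1}{n}.\tag{2}$$

Building on [14], Jacquemain, Heuchenne and Pircalabelu [13] choose $\theta$ by maximising over the unit sphere

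$$G_n(\theta)-\sum_{j=1}^pp_\lambda(|\theta_j|),\qquad G_n(\theta):=\frac1{n^2}\sum_{i,j}Y_i\,K\Big(\frac{(X_i-X_j)^\intercal\theta}{h}\Big).\tag{3}$$

Here $K$ is the integral of a kernel $\kappa$. The SCAD penalty of [4] is given by $p_\lambda(0)=0$ and $p'_\lambda(x)=\min\{\lambda,(a\lambda-x)_+/(a-1)\}$, with $a>2$. For fixed $p$, Theorem 2.2 of [13] states that the $\sqrt n$-consistent local maximisers of (3) are sparse and asymptotically normal. It assumes

$$nh^6\to0\qquad\text{and}\qquad nh^5/\log(1/h)\to\infty.\tag{4}$$

Local maximisers are the relevant objects, because (3) is not concave and the guarantee for the algorithm of [13] concerns approximate stationary points. The window (4) is narrow, however, and it calls for a higher-order kernel. A smaller bandwidth reduces the bias but makes the objective function rougher.

In this paper, we find the point at which roughness destroys the theory. Under the conditions of Section 2, which cover smooth bounded models with $s$ active covariates among $p=n^{o(1)}$, all local maximisers near $\theta_0$ have the oracle property exactly when

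$$\frac{nh}{s\log n}\to\infty.\tag{5}$$

Thus $h^5$ can be replaced by $h$ in (4), and the logarithm cannot be removed. The failure occurs in every model of our class. For fixed $p$, it occurs among the $\sqrt n$-consistent local maximisers themselves. At the critical bandwidth $h\asymp(\log n)/n$, the rescaled set of local maximisers converges to a solid ellipsoid with a Gaussian centre and a deterministic shape.

Earlier work on rank estimators mostly concerns one well-behaved solution. Global maximisers of unsmoothed criteria are treated in [18] and [2], their second-order behaviour in [20], and growing dimension in [6]. Smoothing at scale $n^{-1/2}$ is used in [21]. The conditions $nh\to\infty$ and $nh^4\to0$ appear for smoothed rank estimating equations in [9]. The first of these makes the degenerate part of the score negligible at a fixed parameter value. When that part is not negligible, the small-bandwidth theory of [1] for average derivatives still gives normality, with a larger variance. Here the outcome is different, because local maximisers can sit where the degenerate part is exceptionally large.

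Landscape results such as [16] rely on uniform convergence of the Hessian, which fails well before the threshold (5). The closest analogues we know are the spurious modes of kernel density estimates [15] and the law of the logarithm of [19].

The rest of the paper has three parts. Section 2 describes the set of local maximisers, Section 3 draws the consequences for inference, and Section 4 discusses the scope of the results. All proofs are in Appendices A and B.

## 2. The local maximisers of the penalised Lorenz regression

We first introduce the notation and conditions. We then give the size of the set of local maximisers, and finally its shape.

The law of $(X,Y)$ may depend on $n$. We write $u_n\preceq v_n$ if $u_n\le n^{o(1)}v_n$. For random quantities, this is required with probability tending to one, abbreviated w.h.p. The letters $c$ and $C$ denote positive constants that do not depend on $n$.

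The active covariates are the first $s$. Let $\mathcal T:=\theta_0^\perp$, and let $\mathcal T_A$ be the subspace of vectors in $\mathcal T$ supported on $\{1,\dots,s\}$. Its dimension is $d:=s-1$, and $\Pi$ denotes the orthogonal projection onto it. We parametrise the sphere near $\theta_0$ by

$$\theta(t):=\sqrt{1-\|t\|^2}\,\theta_0+t,\qquad t\in\mathcal T.$$

The vector $\theta(t)$ excludes all inactive covariates if and only if $t\in\mathcal T_A$.

Let $g$ be the density of $Z:=X^\intercal\theta_0$. Put $\tilde X:=X-E[X|Z]$, $\sigma^2(X):=\mathrm{Var}[Y|X]$, $\bar\sigma^2(Z):=E[\sigma^2(X)|Z]$ and $\xi:=g(Z)(Y-H(Z))\tilde X$. Three operators on $\mathcal T$ play a role:

$$\Sigma:=E[g(Z)H'(Z)\tilde X\tilde X^\intercal],\quad\Omega:=E[\xi\xi^\intercal],\quad V:=E\big[g(Z)\{\sigma^2(X)+\bar\sigma^2(Z)\}\tilde X\tilde X^\intercal\big].$$

The first two are the usual curvature and score variance. The third measures roughness. Their compressions to $\mathcal T_A$ carry the subscript $A$. We impose the following conditions.

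- **(C1)** $2\le s\le p\preceq1$, and $\|X\|+|Y|$ has a deterministic bound $\preceq1$. The link $H$ is continuously differentiable and $X$ has a density $f$. The functions $f_j(x):=f(x)E[Y^j|X=x]$, $j=0,1,2$, are infinitely differentiable on $\mathbb R^p$. Their partial derivatives of each fixed order have $L^1$ norms uniformly $\preceq1$.
- **(C2)** $E[Y]$ and the eigenvalues of $\Sigma,\Omega,V$ lie in $[1/C,C]$. For unit vectors $u\in\mathcal T$, $E[g(Z)\{\sigma^2(X)+\bar\sigma^2(Z)\}\{1+(u^\intercal\tilde X)^4\}]\le C$.
- **(C3)** $\kappa$ is even, twice continuously differentiable on $\mathbb R$ and zero outside $[-1,1]$. It satisfies $\int\kappa=1$ and $\int z^j\kappa(z)dz=0$ for $0<j<q$, where $q\ge2$. The bandwidth is $h=n^{-b+o(1)}$ with $1/(2q)<b<2$.
- **(C4)** $n\lambda^2/p\to\infty$ and $\min_{j\le s}|\theta_{0,j}|\ge\max\{2a\lambda,n^{-o(1)}\}$. Moreover, either $p=O(s)$ or

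$$\frac{n^2h\lambda^2}{p\log n}\to\infty.\tag{6}$$

For a fixed model, (C4) follows from the conditions $\lambda\to0$ and $\sqrt n\lambda\to\infty$ of [13]. Its first part is the standard requirement in growing dimension [5], and it implies (6) whenever $nh\ge c\log n$. Condition (C3) allows nonnegative kernels when $b>1/4$. Condition (C1) asks for more smoothness than [13], and for a bounded response.

For an example in growing dimension, let the coordinates of $X$ in an orthonormal basis containing $\theta_0$ be i.i.d. with a smooth, compactly supported density. Take $Y=H(Z)+\epsilon$, with $H$ smooth, $H,H'>0$, and independent, centred, bounded, non-degenerate noise. Then (C1) and (C2) hold whenever $2\le s\le p\preceq1$.

Fix any $\zeta$ with $0<\zeta<\min\{b,1/2,1-b/2\}$. Our object of study is

$$\mathcal M_n:=\{t\in\mathcal T:\ \|t\|<n^{-\zeta},\ \theta(t)\text{ is a local maximiser of (3)}\}.$$

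With $\bar\xi$ the sample mean of $\xi$, define

$$\tilde t:=\Sigma_A^{-1}\Pi\bar\xi,\qquad\omega_n:=\Big(\frac{s\log n}{n^2h}\Big)^{1/2}.$$

The vector $\tilde t$ is the linear term of the oracle estimator.

**Theorem 2.1.** *Assume (1) and (C1)–(C4).*

1. *W.h.p. $\mathcal M_n$ is not empty, and $\sup_{t\in\mathcal M_n}\|t-\tilde t\|=O_p(\omega_n+n^{-1/2-c})$ for some $c>0$. If (6) holds, then w.h.p. $\mathcal M_n\subset\mathcal T_A$. If $b<2/3$, then w.h.p. $\mathcal M_n$ is a single point.*
2. *Let $b>2/3$ and $0<\tau<3b/2-1$. There is $c>0$ such that, w.h.p., every point $\tilde t+\delta$ with $\delta\in\mathcal T_A$ and $\|\delta\|\le c\omega_n$ lies within $2hn^\tau$ of an element of $\mathcal M_n$.*
3. *If $s<p=O(s)$ and $n^2h\lambda^2/(p\log n)\to0$, then w.h.p. $\mathcal M_n$ contains a point of norm $o(n^{-1/2})$ outside $\mathcal T_A$.*

By a packing argument, part 2 gives w.h.p. at least $n^{(3b/2-1-\varepsilon)d}$ local maximisers, for every $\varepsilon>0$. Part 3 shows that the scale in (6) is the right one for sparsity when $p=O(s)$. Once $b\ge1$, the constant and the shape can be identified.

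**Theorem 2.2.** *Assume (1) and (C1)–(C4), with $1\le b<2$. Suppose that (6) holds or that $s=p$, and let*

$$r_n^2:=(3b-2)\,\|\kappa\|_2^2\,\frac{(s-1)\log n}{n^2h}.$$

*Then the Hausdorff distance between $r_n^{-1}V_A^{-1/2}\Sigma_A(\mathcal M_n-\tilde t)$ and the closed unit ball of $\mathcal T_A$ tends to zero in probability.*

When $s=p$, the penalty is constant near $\theta_0$, so the theorem also covers the unpenalised smoothed estimator. Now consider a fixed model with $nh/\log n\to c_*\in(0,\infty)$. The closure of $\sqrt n\,\mathcal M_n$ then converges in distribution to

$$N+\Big\{\delta\in\mathcal T_A:\ \delta^\intercal\Sigma_AV_A^{-1}\Sigma_A\delta\le\frac{(s-1)\|\kappa\|_2^2}{c_*}\Big\},\qquad N\sim\mathcal N(0,\Sigma_A^{-1}\Omega_A\Sigma_A^{-1}).$$

The classical normal limit describes only the centre of this set.

## 3. Consequences for inference

We say that *the oracle property holds throughout $\mathcal M_n$* if every measurable choice $\hat t\in\mathcal M_n$ satisfies $P(\hat t\in\mathcal T_A)\to1$ and

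$$\frac{\sqrt n\,v_n^\intercal(\theta(\hat t)-\theta_0)}{(v_n^\intercal\Sigma_A^{-1}\Omega_A\Sigma_A^{-1}v_n)^{1/2}}\xrightarrow{d}\mathcal N(0,1)\tag{7}$$

for every deterministic sequence of unit vectors $v_n\in\mathcal T_A$.

**Theorem 3.1.** *Assume (1) and (C1)–(C4). The oracle property holds throughout $\mathcal M_n$ if and only if $nh/(s\log n)\to\infty$. Otherwise, (7) fails for a choice $\hat t\in\mathcal M_n$ with $\|\theta(\hat t)-\theta_0\|=O_p(\sqrt{s/n})$.*

An error in the index affects the explained Gini coefficient only at second order. Its threshold is therefore lower.

**Theorem 3.2.** *Assume (1) and (C1)–(C4). Then*

$$\sup_{t\in\mathcal M_n}\sqrt n\,\big|\widehat{\mathrm{Gi}}(\theta(t))-\widehat{\mathrm{Gi}}(\theta_0)\big|\xrightarrow{p}0$$

*if and only if $n^{3/2}h/(s\log n)\to\infty$.*

The extreme local maximisers can be the ones that an ascent method finds. Let $p=s=2$ and $b\ge1$, and start gradient flow at $\|t\|=n^{-\zeta}/2$. The flow converges to the first stationary point on its way. The outer bound in the proof of Theorem 2.2 applies to all stationary points. Hence the flow stops at distance $(1+o_p(1))r_n\sqrt V/\Sigma$ from $\tilde t$, on the side where it started.

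## 4. Discussion

For a fixed smooth and bounded model, the objective function passes through three transitions as $h$ decreases. Uniqueness is lost near $n^{-2/3}$. The oracle property ceases to hold throughout $\mathcal M_n$ at $(\log n)/n$. The estimates of the explained Gini coefficient cease to be equivalent at $(\log n)/n^{3/2}$. Between the first two transitions there are many local maximisers, all equivalent to first order. In particular, an ordinary nonnegative kernel can be used for any $b\in(1/4,1)$.

Several questions remain open. We have not treated heavy-tailed responses or polynomially growing dimension, and we make no claim that the bias condition $b>1/(2q)$ is necessary. Nor have we determined which stationary point the SCAD-FABS algorithm of [13] approaches. Our lower bounds limit any guarantee that rests only on local optimality and the rate of consistency.

## Appendix A: Local behaviour of the objective function

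In this appendix, we split the objective function into a smooth part and a degenerate part, and study each of them. Conditions (C1)–(C4) are in force, and bounds written with $\preceq$ are uniform in all indices. Let $\mathcal B:=\{t\in\mathcal T:\|t\|\le n^{-\zeta}\}$ and $\Lambda:=d\log n$. Write $O=(X,Y)$ and $o=(x,y)$, and let $O'$ be an independent copy of $O$.

For a symmetric kernel $k$, put

$$\bar k(o,o'):=k(o,o')-Ek(o,O)-Ek(O,o')+Ek(O,O').$$

Let $m_t(o,o'):=(y-y')\{K(\theta(t)^\intercal(x-x')/h)-1/2\}$ and $\psi_t(o):=Em_t(o,O)$. Since $K-1/2$ is odd, the Hoeffding decomposition gives $G(t):=G_n(\theta(t))=\overline Y/2+L(t)+B(t)$, where

$$L(t):=\frac{n-1}n\Big\{\frac1n\sum_i\psi_t(O_i)-\frac12E\psi_t(O)\Big\},\qquad B(t):=\frac1{n^2}\sum_{i<j}\bar m_t(O_i,O_j).$$

By (C4), the active coordinates stay in the flat part of the penalty for $t\in\mathcal B$. Up to a constant, (3) is therefore $J(t):=G(t)-\sum_{j>s}p_\lambda(|t_j|)$.

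We use two tools repeatedly. First, for a smooth, compactly supported $\phi$, let $\Phi_\phi(\theta,z):=\int\mathbb 1\{\theta^\intercal x\le z\}\phi(x)dx$. Then

$$\partial_z\Phi_\phi=\|\theta\|^{-2}\sum_j\theta_j\Phi_{\partial_j\phi},\qquad\partial_{\theta_j}\Phi_\phi=-\partial_z\Phi_{x_j\phi}.\tag{8}$$

Suppose that the support of $\phi$ has radius $\preceq1$ and that its derivatives up to order $r$ have $L^1$ norm $\preceq1$. By iterating (8), the derivatives of $\Phi_\phi$ up to order $r$ are $\preceq1$ for $1/2\le\|\theta\|\le2$. Also, orthogonal projections of $X$ on one or two dimensions have densities $\preceq1$, since these are bounded by the $L^1$ norm of a first or a mixed second derivative of $f$.

Second, let $k$ be bounded and symmetric, with $Ek(o,O)=0$ for all $o$. The inequality of [7], see also [11], implies that, for $m\le n$, $T\ge1$ and a universal $C$,

$$P\Big(\Big|\sum_{i<j\le m}k(O_i,O_j)\Big|>CT^2\big(n\|k\|_2+\sqrt n\|k\|_\infty\big)\Big)\le Ce^{-T}.\tag{9}$$

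**Lemma A.1.** *Uniformly on $\mathcal B$,*

$$\|\nabla L(t)-\bar\xi+\Sigma t\|\preceq h^q+n^{-1}+\|t\|^2,\qquad\|\nabla^2L(t)+\Sigma\|\preceq n^{-\zeta}.$$

*The first bound also holds for the unsmoothed criterion, without the term $h^q$.*

*Proof.* With $\theta=\theta(t)$, we have

$$\psi_t(o)=\int\kappa(z)\,(y\Phi_{f_0}-\Phi_{f_1})(\theta,\theta^\intercal x-hz)\,dz-\frac{y-E[Y]}2.$$

The unsmoothed version $\psi^0_t$ is obtained by setting $h=0$. By (8), the first three derivatives of $\psi_t^0$ in $t$ are $\preceq1$. By (C3), those of $\psi_t-\psi_t^0$ are $\preceq h^q$.

As in [2], differentiation and (1) give $\nabla\psi_0^0(O)=\xi$, which has mean zero. For $u\in\mathcal T$, they also give

$$u^\intercal E[\nabla^2\psi^0_0(O)]u=-\int H'(z)g(z)^2E[(u^\intercal(X-X'))^2|Z=Z'=z]\,dz=-2u^\intercal\Sigma u.$$

By Chebyshev's inequality, the sample means of $\xi$ and $\nabla^2\psi_0^0(O)$ are within $\preceq n^{-1/2}$ of their expectations. A Taylor expansion and $2n^{-1/2}\|t\|\le n^{-1}+\|t\|^2$ complete the proof. □

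We call $k$ a *local kernel at $t$* if

$$k(o,o')=h^{-1/2}(y-y')\gamma(x-x'),$$

where $\gamma$ is odd and, on the support of $X-X'$, satisfies $|\gamma(w)|\preceq1$ and vanishes unless $|\theta(t)^\intercal w|\preceq h$. The density bound gives

$$\|k\|_\infty\preceq h^{-1/2},\qquad\sup_oE|k(o,O)|\preceq h^{1/2},\qquad\sup_oEk(o,O)^2\preceq1,\tag{10}$$

and the same bounds for $\bar k$. We associate with $k$ the statistic $n^{-1}\sum_{i<j}\bar k(O_i,O_j)$.

The next lemma compares such statistics with Gaussian variables. It combines the martingale structure used in [8], the smooth-maximum method of [3] and the smooth min–max function of [17]. Related Gaussian approximations are given in [12]. We need a multiplicative error, in order to take union bounds afterwards.

**Lemma A.2.** *Let $U=(U_\alpha)_{\alpha\in\mathcal A}$ be the statistics of a deterministic family of local kernels, with $\log|\mathcal A|\preceq1$. There is an event $\mathcal G$, with $P(\mathcal G)\to1$, that has the following property. Let*

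$$F(z):=\Big\{\sum_{l=1}^M\Big(\sum_{\alpha\in\mathcal A_l}c_\alpha e^{\beta z_\alpha}\Big)^{-1}\Big\}^{-1},$$

*where the $\mathcal A_l\subset\mathcal A$ are disjoint and nonempty, $c_\alpha>0$ and $0<\beta\preceq1$. Let $\Gamma$ be a centred Gaussian vector whose covariances differ from those of $U$ by at most $n^{-c_0}$ on the coordinates used by $F$, with $c_0>0$ fixed. Then, for large $n$ and uniformly in $F$ and $\Gamma$,*

$$E[F(U)\mathbb 1_{\mathcal G}]\le2E[F(\Gamma)].$$

*Proof.* Write $U=\sum_i\Delta_i$, with martingale differences $\Delta_{i,\alpha}:=n^{-1}\sum_{j<i}\bar k_\alpha(O_i,O_j)$. Let $T:=n^\eta$, where $\eta>0$ is small in terms of $b$, and put

$$R:=T^2\{n^{-1/2}+(n^2h)^{-1/2}\}\le n^{-c}.$$

Bernstein's inequality given $O_i$, together with (10) and a union bound, yields $P(\|\Delta_i\|_\infty>R)\le e^{-T/2}$. By Markov's inequality, w.h.p. for all $i$,

$$\|\Delta_i\|_\infty\le R\quad\text{and}\quad P(\|\Delta_i\|_\infty>R\mid O_1,\dots,O_{i-1})\le e^{-T/4}.\tag{11}$$

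The conditional covariance of $\Delta_{i,\alpha}$ and $\Delta_{i,\alpha'}$ is $n^{-2}\sum_{j,j'<i}k^*(O_j,O_{j'})$, where $k^*(o,o'):=E[\bar k_\alpha(O,o)\bar k_{\alpha'}(O,o')]$. This kernel is degenerate in both arguments. By (10), $\|k^*\|_\infty\preceq1$ and $E|k^*(O,O')|\preceq h$, so that $\|k^*\|_2\preceq h^{1/2}$.

Apply (9) to the symmetrised off-diagonal terms and Hoeffding's inequality to the diagonal terms. W.h.p., for all $i$ and entrywise,

$$\mathrm{Cov}(\Delta_i\mid O_1,\dots,O_{i-1})=v_i\mathrm{Cov}(U)+O(n^{-1-c}),\qquad v_i:=\frac{2(i-1)}{n(n-1)}.\tag{12}$$

Let $\mathcal G_i$ be the event that (11) and (12) hold up to step $i$, and let $\mathcal G:=\mathcal G_n$.

For each $z$, there are probability weights $\pi_l$ and $\pi_{\alpha|l}$ such that

$$\frac{F(z+\Delta)}{F(z)}=\Big\{\sum_l\pi_l\Big(\sum_{\alpha\in\mathcal A_l}\pi_{\alpha|l}e^{\beta\Delta_\alpha}\Big)^{-1}\Big\}^{-1}.$$

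Put $\pi_\alpha:=\pi_l\pi_{\alpha|l}$. If $\beta\|\Delta\|_\infty\le1$, Taylor's formula and Jensen's inequality show that this ratio equals

$$1+\beta\sum_\alpha\pi_\alpha\Delta_\alpha+\beta^2Q(\Delta)+O\Big(\beta^3\sum_\alpha\pi_\alpha|\Delta_\alpha|^3\Big),\tag{13}$$

where

$$Q(\Delta):=\frac12\sum_\alpha\pi_\alpha\Delta_\alpha^2-\sum_l\pi_l\Big(\sum_{\alpha\in\mathcal A_l}\pi_{\alpha|l}\Delta_\alpha\Big)^2+\Big(\sum_\alpha\pi_\alpha\Delta_\alpha\Big)^2.$$

The absolute values of the coefficients of $Q$ sum to at most $3$.

Suppose that the past satisfies (12) and the second part of (11). The conditional mean of the cubic term on $\{\|\Delta_i\|_\infty\le R\}$ is $\preceq R/n$. Removing this restriction from the other terms costs at most $n^Ce^{-T/4}$, because $\|\Delta_i\|_\infty\preceq h^{-1/2}$. Hence

$$E[F(z+\Delta_i)\mathbb 1\{\|\Delta_i\|_\infty\le R\}\mid O_1,\dots,O_{i-1}]\le F(z)\{1+\beta^2v_iEQ(\Gamma)+n^{-1-c}\}.$$

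The event $\beta\sqrt{v_i}\|\Gamma\|_\infty>1$ has probability at most $e^{-\sqrt n}$. Discarding it and using (13) again,

$$EF(z+\sqrt{v_i}\,\Gamma)\ge F(z)\{1+\beta^2v_iEQ(\Gamma)-n^{-1-c}\}.$$

Both bounds hold for every $z$, and $|\beta^2v_iEQ(\Gamma)|\preceq1/n$. Take $\Gamma$ independent of the data and set

$$E_i:=E\Big[F\Big(\sum_{j\le i}\Delta_j+\Big(\sum_{j>i}v_j\Big)^{1/2}\Gamma\Big)\mathbb 1_{\mathcal G_i}\Big].$$

The two bounds give $E_i\le(1+3n^{-1-c})E_{i-1}$. Since $E_0=EF(\Gamma)$ and $E_n=E[F(U)\mathbb 1_{\mathcal G}]$, the result follows. □

We now identify the Gaussian limit. Define $\chi$ by $\int\phi\chi=\frac12E[(Y-Y')^2\phi(X-X')]$ for all $\phi$. It is a combination of convolutions of the $f_j$ and their reflections, so the bounds derived from (8) apply to it. Let $\nu$ be the measure on the hyperplane $\mathcal T$ with density $\chi$. By (1),

$$\int\phi\,d\nu=\frac12\int g(z)^2E[\{\sigma^2(X)+\sigma^2(X')\}\phi(X-X')\mid Z=Z'=z]\,dz.$$

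Together with (C2), this gives

$$\int ww^\intercal d\nu=V,\qquad\nu(\mathcal T)\le C,\qquad\int(u^\intercal w)^4d\nu\le C\|u\|^4.\tag{14}$$

For $u\in\mathcal T$ with $\|u\|\le1$, let $K_u(z,w):=K(z+u^\intercal w)-K(z)$. Let $W$ be the centred Gaussian field with covariance $\langle K_u,K_{u'}\rangle$, the inner product being that of $L^2(dz\otimes\nu)$. Its variance is at most $\|\kappa\|_2^2u^\intercal Vu$. Its empirical counterpart is

$$W_t(u):=nh^{-1/2}\{B(t+hu)-B(t)\}.$$

Both $W_t(u)$ and $n\sqrt h\,u^\intercal\nabla B(t)$ are statistics of local kernels at $t$.

**Lemma A.3.** *Let $t,t'\in\mathcal B$ and $\|u\|,\|u'\|\le1$. Up to errors $\preceq n^{-\zeta}$,*

$$\mathrm{Cov}(W_t(u),W_t(u'))=\langle K_u,K_{u'}\rangle,\qquad\mathrm{Var}(n\sqrt h\,u^\intercal\nabla B(t))=\|\kappa\|_2^2u^\intercal Vu.$$

*Moreover, $|\mathrm{Cov}(W_t(u),W_{t'}(u'))|\preceq h/\|t-t'\|$.*

*Proof.* By (10), the covariance of two statistics of local kernels equals $\frac{n-1}{nh}\int\gamma\gamma'\chi$, up to an error $\preceq h$.

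For $W_t(u)$, we may replace $\gamma(w)$ by $K_u(\theta(t)^\intercal w/h,w)$. The difference is $\preceq n^{-\zeta}$ and is supported on a strip of width $\preceq h$. Then $h^{-1}\int\gamma\gamma'\chi$ becomes

$$\int dz\int_{\theta(t)^\intercal w=hz}K_u(z,w)K_{u'}(z,w)\chi(w),$$

where only $|z|\preceq1$ contributes. By (8), moving the hyperplane of integration to $\mathcal T$ changes the inner integral by $\preceq\|t\|+h$. This proves the first formula. The second follows in the same way, with $\kappa(z)u^\intercal w$ in place of $K_u$.

For the last bound, $\gamma\gamma'$ is supported on the intersection of two strips. In the plane spanned by $\theta(t)$ and $\theta(t')$, this intersection has area $\preceq h^2/\|t-t'\|$. The two-dimensional density bound concludes the proof. □

**Proposition A.4.** *We have $\sup_{\mathcal B}\|\nabla^2B\|\preceq n^{-1}h^{-3/2}$. Further, let $\mathcal S$ be $\mathcal T$ or $\mathcal T_A$, with dimension $D$. Write $V_{\mathcal S}$ for the compression of $V$ and $\nabla_{\mathcal S}$ for the gradient along $\mathcal S$. For deterministic $\varrho\in[h,n^{-\zeta}]$ and every $\varepsilon>0$, w.h.p.*

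$$\sup_{t\in\mathcal S,\ \|t\|\le\varrho}\|V_{\mathcal S}^{-1/2}\nabla_{\mathcal S}B(t)\|^2\le\frac{2\|\kappa\|_2^2D\{\log(\varrho/h)+\varepsilon\log n\}}{n^2h}.\tag{15}$$

*Proof.* Lemma A.2 with $F(z)=e^{\beta z_\alpha}$ gives

$$P(U_\alpha>y,\ \mathcal G)\le2e^{-y^2/(2v)}\qquad\text{if }\mathrm{Var}(U_\alpha)\le v\text{ and }0<y/v\preceq1.\tag{16}$$

The entries of $\pm nh^{3/2}\nabla^2B(t)$ are statistics of local kernels. An $n^{-8}$-net of $\mathcal B$ has log-cardinality $\preceq1$, so by (16) they are $\preceq1$ on the net. The third derivatives of $B$ are deterministically $\preceq h^{-3}$, which extends the bound to $\mathcal B$.

For (15), fix a small $\eta>0$. Take an $hn^{-\eta}$-net of the ball of radius $\varrho$ in $\mathcal S$ and an $\eta$-net of its unit sphere. They give at most $(9\varrho n^\eta/(h\eta))^D$ pairs $(t,u)$. By Lemma A.3, $n\sqrt h\,u^\intercal V_{\mathcal S}^{-1/2}\nabla_{\mathcal S}B(t)$ has variance $\|\kappa\|_2^2+o(1)$. By (16), w.h.p. all these variables are at most

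$$\|\kappa\|_2\big(2D\{\log(\varrho/h)+2\eta\log n\}\big)^{1/2}.$$

Passing to all $u$ costs a factor $(1-\eta)^{-1}$. By the Hessian bound, passing to all $t$ adds $o(1)$. Since $\log(\varrho/h)=O(\log n)$, a sufficiently small $\eta$ gives (15). □

In particular, w.h.p.,

$$\sup_{\mathcal B}\|\nabla B\|\le C\omega_n\sqrt{p/s},\qquad\sup_{\mathcal B\cap\mathcal T_A}\|\Pi\nabla B\|\le C\omega_n.\tag{17}$$

The next result is the converse. Close to every location, $B$ realises every admissible slope together with a peak, which can then trap a maximiser.

**Proposition A.5.** *Let $b>2/3$, $0<\tau<3b/2-1$ and $0<\varepsilon<1$. Suppose either that $\mathcal S=\mathcal T_A$ and $t_0=0$, or that $p=O(s)$, $\mathcal S=\mathcal T$ and $t_0\in\mathcal T$ is deterministic. There are $\rho\in(0,1)$ and $c_1>0$ such that the following holds w.h.p. For every $t\in t_0+\mathcal T_A$ with $\|t\|\le n^{-\zeta}/2$, and every $v\in\mathcal T_A$ with*

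$$\|\kappa\|_2^2\,v^\intercal Vv\le2(1-\varepsilon)\tau\Lambda,$$

*there is a point $t^*$, in a finite deterministic subset of $t_0+\mathcal T_A$, such that $\|t^*-t\|\le hn^\tau$ and*

$$W_{t^*}(u)\le\|\kappa\|_2^2\,v^\intercal Vu-c_1\sqrt\Lambda\qquad\text{for all }u\in\mathcal S,\ \|u\|=\rho.\tag{18}$$

*Proof.* We first construct the desired profile. For a small constant $\varepsilon_1>0$, let

$$\varphi(z,w):=\kappa(z)v^\intercal w-\varepsilon_1\sqrt\Lambda\,\kappa'(z),\qquad y(u):=\langle\varphi,K_u\rangle.$$

The two terms of $\varphi$ are orthogonal. By (14), we can choose $\varepsilon_1$ so that $\|\varphi\|^2\le2(1-\varepsilon/2)\tau\Lambda$.

Let $S(x):=\frac12\|\kappa(\cdot+x)-\kappa\|_2^2$. It satisfies $c\min\{x^2,1\}\le S(x)\le Cx^2$, and $\int\kappa(z)\kappa(z+x)dz=\|\kappa\|_2^2-S(x)$. Integrating over $z$, by parts for the second term of $\varphi$, we obtain

$$y(u)=\|\kappa\|_2^2v^\intercal Vu-\int v^\intercal w\int_0^{u^\intercal w}S(x)\,dx\,d\nu-\varepsilon_1\sqrt\Lambda\int S(u^\intercal w)\,d\nu.$$

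Let $\|u\|=\rho$. Since $\|v\|\le C\sqrt\Lambda$, Hölder's inequality and (14) bound the second term by $C\sqrt\Lambda\rho^3$. Since $\min\{x^2,1\}\ge x^2-x^4$, the last integral is at least $c\rho^2-C\rho^4$. For a small constant $\rho$ and some $c_1>0$, we therefore have

$$y(u)\le\|\kappa\|_2^2v^\intercal Vu-4c_1\sqrt\Lambda.\tag{19}$$

Next, fix deterministic $t$ and $v$, and put $\eta:=\varepsilon\tau/8$. By a volume argument, there are $M:=\lceil(n^{\tau-\eta}/2)^d\rceil$ points $t_1,\dots,t_M$ in $t+\mathcal T_A$, within $hn^\tau/2$ of $t$ and at mutual distances at least $hn^\eta$. Let $\mathcal U$ be an $\varepsilon_2$-net of the sphere of radius $\rho$ in $\mathcal S$, for a small constant $\varepsilon_2$. Since $\dim\mathcal S=O(d)$, we have $\log|\mathcal U|=O(d)=o(\Lambda)$.

By Lemma A.3, Lemma A.2 applies to $U:=(W_{t_l}(u))_{l\le M,u\in\mathcal U}$, with $\Gamma$ made of $M$ independent copies of $(W(u))_{u\in\mathcal U}$. Set

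$$\mathcal D(z):=\min_l\max_{u\in\mathcal U}\{z_{l,u}-y(u)\},\qquad F(z):=\Big\{\sum_l\Big(\sum_{u\in\mathcal U}e^{\beta(z_{l,u}-y(u))}\Big)^{-1}\Big\}^{-1},$$

where $\beta:=C_1\sqrt\Lambda$ for a large constant $C_1$. Then $M^{-1}e^{\beta\mathcal D}\le F\le|\mathcal U|e^{\beta\mathcal D}$.

The Cameron–Martin formula and Jensen's inequality, applied to a symmetric set, give

$$P\Big(\max_{\mathcal U}|W-y|\le c_1\sqrt\Lambda\Big)\ge e^{-\|\varphi\|^2/2}P\Big(\max_{\mathcal U}|W|\le c_1\sqrt\Lambda\Big)\ge\tfrac12e^{-(1-\varepsilon/2)\tau\Lambda}.$$

The last step uses $\log|\mathcal U|=o(\Lambda)$. Since $\log M\ge(\tau-2\eta)\Lambda$, independence yields

$$P(\mathcal D(\Gamma)>c_1\sqrt\Lambda)\le\exp\big(-\tfrac12e^{\varepsilon\tau\Lambda/4}\big).$$

Also, $Ee^{2\beta\mathcal D(\Gamma)}\le e^{O(\Lambda)}$, as is seen by keeping only $l=1$. By the Cauchy–Schwarz inequality, $Ee^{\beta\mathcal D(\Gamma)}\le2e^{c_1C_1\Lambda}$ for large $n$. Lemma A.2 and Markov's inequality now give

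$$P(\mathcal D(U)>2c_1\sqrt\Lambda,\ \mathcal G)\le4M|\mathcal U|e^{-c_1C_1\Lambda}\le e^{(3-c_1C_1)\Lambda}.\tag{20}$$

Finally, let $t$ range over an $hn^\tau/2$-net and $v$ over an $\varepsilon_2\sqrt\Lambda$-net of their domains. There are at most $e^{3\Lambda}$ pairs, and one event $\mathcal G$ serves for all the kernels involved. Choose $C_1>6/c_1$. By (19) and (20), w.h.p. each pair admits a point $t^*$ with

$$W_{t^*}(u)\le\|\kappa\|_2^2v^\intercal Vu-2c_1\sqrt\Lambda\qquad\text{for all }u\in\mathcal U.$$

By (17), $W_{t^*}$ is $C\sqrt\Lambda$-Lipschitz on the unit ball of $\mathcal S$. Passing to all $u$ and $v$ thus costs at most $C\varepsilon_2\sqrt\Lambda$. Taking $\varepsilon_2\le c_1/C$ proves (18). □

## Appendix B: Proofs of the main results

*Proof of Theorem 2.1.* We begin with part 1. By Lemma A.1, (C2) and (17), uniformly over all $t\in\mathcal B$ with $t^\intercal\nabla G(t)\ge0$,

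$$\|t\|+\|\nabla G(t)\|=O_p\big(\sqrt{p/n}+\omega_n\sqrt{p/s}\big).\tag{21}$$

Here we used $E\|\bar\xi\|^2\le Cp/n$, $qb>1/2$ and $n^{o(1)}\|t\|^2=o(\|t\|)$. Shrinking $t$ towards zero does not increase the penalty. Hence every local maximiser of $J$ on $\mathcal B$ satisfies $t^\intercal\nabla G(t)\ge0$. The bound (21) is $o_p(n^{-\zeta})$, so w.h.p. the maximum of $J$ over $\mathcal B$ is interior and $\mathcal M_n$ is not empty.

Suppose that (6) holds. Then (21) is $o_p(\lambda)$. If $t\in\mathcal M_n$ had $t_j\ne0$ for some $j>s$, stationarity would require $|\partial_jG(t)|=p'_\lambda(|t_j|)=\lambda$, which w.h.p. is impossible. Conversely, an interior local maximiser of $G$ on $\mathcal B\cap\mathcal T_A$ satisfies (21). Near it, $|\partial_jG|<\lambda$ for all $j>s$, so it is a local maximiser of $J$.

Thus, w.h.p., $\mathcal M_n$ is exactly the set of interior local maximisers of $G$ on $\mathcal B\cap\mathcal T_A$. The same is trivially true when $s=p$. At every stationary point of $G$ on $\mathcal B\cap\mathcal T_A$, Lemma A.1 and (21) give

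$$\Sigma_A(t-\tilde t)=\Pi\nabla B(t)+e(t),\qquad\|e(t)\|\preceq h^q+n^{-1}+\omega_n^2.\tag{22}$$

Together with (17), this proves the bound on $\|t-\tilde t\|$ under (6).

If (6) fails, then $p=O(s)$. Every subsequence has a further subsequence along which either (6) holds or $\lambda=O(\omega_n)$. In the second case $\sqrt{p/n}=o(\omega_n)$, and the bound follows directly from (21).

If $b<2/3$, then (6) holds. By Lemma A.1 and Proposition A.4, w.h.p. $G$ is strictly concave on $\mathcal B$. This gives uniqueness.

We move to part 2. Apply Proposition A.5 with $\varepsilon=1/2$, $t_0=0$, $t=\tilde t+\delta$ and $v=0$. Take $\mathcal S=\mathcal T_A$ if (6) holds, and $\mathcal S=\mathcal T$ otherwise. Since $b>2/3$, the quantities $h^q$, $n^{-1}$, $\omega_n^2$ and $hn^\tau$ are all polynomially smaller than $\omega_n$. By Lemma A.1, uniformly in $\|\delta\|=O(\omega_n)$ and $\|u\|=\rho$,

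$$L(t^*+hu)-L(t^*)=hu^\intercal(\bar\xi-\Sigma\tilde t)-hu^\intercal\Sigma\delta+o_p(h\omega_n).\tag{23}$$

The vector $\bar\xi-\Sigma\tilde t$ is orthogonal to $\mathcal T_A$ and has norm $o_p(\lambda)$. W.h.p., the first term is therefore at most $\lambda h\sum_{j>s}|u_j|$. This is the increase in the penalty, because $t^*\in\mathcal T_A$ and $h\le\lambda$. By (18), $B(t^*+hu)-B(t^*)\le-c_1h\omega_n/\sqrt2$. Hence

$$J(t^*+hu)-J(t^*)\le h\{C\|\delta\|+o_p(\omega_n)-c_1\omega_n/\sqrt2\}.$$

W.h.p., this is negative for all $u\in\mathcal S$ with $\|u\|=\rho$, provided $\|\delta\|\le c\omega_n$ with $c$ small. The maximum of $J$ over the ball of radius $\rho h$ about $t^*$ in $\mathcal S$ is then interior. It belongs to $\mathcal M_n$, by the characterisation above when $\mathcal S=\mathcal T_A$. It can be chosen measurably, since $t^*$ ranges over a finite set.

For part 3, the assumptions give $\sqrt{p/n}=o(\lambda)$ and $\lambda=o(\omega_n)$, so $b\ge1$. Apply Proposition A.5 with $\mathcal S=\mathcal T$, $\tau=1/4$, $\varepsilon=1/2$, $v=0$ and $t=t_0=2h\mathbf 1_p$, where $\mathbf 1_p$ is the last coordinate vector.

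On the ball of radius $\rho h$ about $t^*$, we have $\|\nabla L\|=o_p(\omega_n)$. The penalty falls below its value at $t^*$ by at most $\lambda h=o(h\omega_n)$. By (18), $J$ again has an interior maximiser. Its last coordinate is at least $h$, and its norm is at most $hn^{1/4}+3h=o(n^{-1/2})$. □

*Proof of Theorem 2.2.* Since $b\ge1$, (21) shows that w.h.p. all stationary points of $G$ on $\mathcal B\cap\mathcal T_A$ have norm at most $\varrho:=n^\eta/(n\sqrt h)$, for any small $\eta>0$. We have

$$\log(\varrho/h)=(3b/2-1+\eta+o(1))\log n.$$

Apply (15) with $\mathcal S=\mathcal T_A$, and use (22), whose remainder is $o_p(r_n)$. As $\eta$ and $\varepsilon$ are arbitrary,

$$\sup_{t\in\mathcal M_n}\|V_A^{-1/2}\Sigma_A(t-\tilde t)\|\le(1+o_p(1))r_n.$$

For the reverse inclusion, fix $\varepsilon\in(0,1)$ and let $\delta\in\mathcal T_A$ satisfy $\|V_A^{-1/2}\Sigma_A\delta\|\le(1-\varepsilon)r_n$. Set

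$$\tau:=(1-\varepsilon)(3b/2-1),\qquad v:=\frac{n\sqrt h}{\|\kappa\|_2^2}V_A^{-1}\Sigma_A\delta.$$

Then $\|\kappa\|_2^2v^\intercal Vv\le(1-\varepsilon)^2(3b-2)\Lambda=2(1-\varepsilon)\tau\Lambda$. Proposition A.5 with $\mathcal S=\mathcal T_A$ provides a point $t^*$ within $hn^\tau=o(r_n)$ of $\tilde t+\delta$ such that

$$B(t^*+hu)-B(t^*)\le hu^\intercal\Sigma\delta-c_1h\omega_n/\sqrt2\qquad\text{for }u\in\mathcal T_A,\ \|u\|=\rho.$$

Add (23), whose first term vanishes on $\mathcal T_A$. The terms in $\delta$ cancel, so w.h.p. $G(t^*+hu)<G(t^*)$ for all such $u$. Hence $\mathcal M_n$ has a point within $h$ of $t^*$. This holds simultaneously for all such $\delta$, and $\varepsilon$ is arbitrary. □

*Proof of Theorem 3.1.* Note that $v_n^\intercal(\theta(t)-\theta_0)=v_n^\intercal t$. Since $\|\xi\|\preceq1$, Lindeberg's theorem and (C2) give (7) with $\tilde t$ in place of $\hat t$.

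If (5) holds, then (6) holds and $\omega_n=o(n^{-1/2})$. Part 1 of Theorem 2.1 gives the oracle property.

If (5) fails, then $\omega_n\ge cn^{-1/2}$ along a subsequence, and $b\ge1$. Apply part 2 of Theorem 2.1 with $\tau=1/4$ and $\delta=c'n^{-1/2}v_n$, for a small $c'>0$. Along the subsequence, this gives $\hat t\in\mathcal M_n$ with

$$\hat t=\tilde t+c'n^{-1/2}v_n+o_p(n^{-1/2}).$$

For the remaining $n$, use $\delta=0$. Then $\|\hat t\|=O_p(\sqrt{s/n})$. Along the subsequence, the statistic in (7) is shifted by an amount bounded away from zero, so (7) fails. □

*Proof of Theorem 3.2.* Let $L^0$ and $B^0$ be the unsmoothed versions of $L$ and $B$, and take an $n^{-3}$-net of $\mathcal B$ containing zero. At its points there are almost surely no ties, so that $\overline Y\,\widehat{\mathrm{Gi}}(\theta(t))=2L^0(t)+2B^0(t)$. By (9) and a union bound, $|B^0|\preceq n^{-1}$ on the net.

Moving from $t$ to its nearest net point $t'$ affects only the pairs with $|\theta(t')^\intercal(X_i-X_j)|\le n^{-2}$. Given $X_i$, the number of such $j\neq i$ is binomial with mean $\preceq n^{-1}$. A Chernoff bound shows that there are $\preceq n$ such pairs in all, uniformly over the net. Their effect on (2) is $\preceq n^{-1}$. By Lemma A.1, uniformly on $\mathcal B$,

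$$\Big|\overline Y\{\widehat{\mathrm{Gi}}(\theta(t))-\widehat{\mathrm{Gi}}(\theta_0)\}-2\bar\xi^\intercal t+t^\intercal\Sigma t\Big|\preceq n^{-1}+\|t\|^3.$$

Since $2|\bar\xi^\intercal t|\le n^{-1/4}\|t\|^2+n^{1/4}\|\bar\xi\|^2$, it follows that

$$\widehat{\mathrm{Gi}}(\theta(t))-\widehat{\mathrm{Gi}}(\theta_0)=-(1+o_p(1))\frac{t^\intercal\Sigma t}{E[Y]}+o_p(n^{-1/2}).\tag{24}$$

The condition of the theorem is equivalent to $\omega_n=o(n^{-1/4})$. If it holds, part 1 of Theorem 2.1 gives $\sup_{\mathcal M_n}\|t\|=o_p(n^{-1/4})$, and (24) gives the convergence.

If it fails, then $b\ge3/2$. Along a subsequence, part 2 of Theorem 2.1 provides w.h.p. a point of $\mathcal M_n$ with $\|t\|\ge cn^{-1/4}$. By (24), the estimate at this point lies below $\widehat{\mathrm{Gi}}(\theta_0)$ by at least $c'n^{-1/2}$. □
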